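# The Stability Threshold of MAP Inference in Potts Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much perturbation stability is needed for efficient MAP inference in ferromagnetic Potts models, the multi-class form of total variation (TV) minimization. A stability factor of 2 is known to suffice. We prove that no smaller constant does, for any algorithm, unless NP has randomized quasi-polynomial time algorithms. We also use the duality between TV and network flows. It shows that stability against expansion moves is a flow condition: the cluster boundaries can be flooded and then drained through the clusters. For this weaker form of stability we obtain thresholds that are exact unless P = NP. The threshold is 2 for Potts models, already with three classes. For semi-supervised learning with $k\ge3$ classes and no other node costs, it is the positive root of $(k-1)\rho^2+\rho=2(k-1)$.

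## I. Introduction

We study the classification of the nodes of a weighted graph by minimizing node costs plus the weight of the edges between different classes. This is MAP inference in the ferromagnetic Potts model, also called uniform metric labeling [3], [4]. When the node costs only pin a few labeled nodes, it is multiway cut, the multi-class version of semi-supervised learning by minimum cuts [2]. The problem is NP-hard for three classes [5].

A minimizer is of little use for learning if it changes whenever the edge weights are slightly misspecified. Following Bilu and Linial [6], one therefore asks for exact algorithms on instances whose minimizer survives multiplicative perturbations of the weights. Lang, Sontag and Vijayaraghavan [7] showed that stability by a factor of 2 makes Potts inference tractable. Lang, Reddy, Sontag and Vijayaraghavan [8] kept this factor while requiring stability only against expansion moves. For multiway cut, the factor 4 of [9] was reduced to $2-2/k$ in [10].

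These results leave open whether the factor 2 belongs to the problem or to the methods. We know of no earlier lower bound for stable Potts instances that applies to all algorithms. Hardness of approximation [14] does not give one, because a stable minimizer must beat every competitor by the full factor, even one that differs from it at only a few nodes. Among related problems, a tight bound is known for the $k$-center objective [11], Max $k$-Cut is hard at every stability factor [9], and Euclidean $k$-means is hard at some factor above 1 [12], [13].

For expansion stability, we build on an idea of Jung, Hero, Mara, Jahromi, Heimowitz and Eldar [1]. They use Fenchel duality to pass from TV minimization to network flows. They then certify recovery of a real-valued signal by flows that load each boundary edge with twice its weight, so that a flow computation replaces exponentially many conditions. We use such certificates in two ways: as constraints of a linear program and as stability proofs for gadgets.

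We prove the following.

- The main result is Proposition 4. For every factor below 2, MAP inference on stable instances has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}\,n})$. This holds even on complete graphs with unit weights, and it matches [7].
- Proposition 3(a) shows that the factor 2 of [8] is optimal unless P = NP, already for three classes.
- Propositions 2 and 3(b) give the exact threshold of expansion stability for multiway cut, for every $k\ge3$.

**Outline.** Section II defines the model and Section III derives the flow condition. Section IV turns this condition into an algorithm. Sections V and VI prove the lower bounds for expansion stability and for full stability.

## II. Problem Formulation

We write $[k]=\{1,\dots,k\}$ and $t_+=\max(t,0)$. An expectation over a finite set refers to the uniform distribution.

### A. Labelings and Their Energy

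An instance consists of a graph $(\mathcal V,\mathcal E)$, rational weights $W_e>0$, and node costs $c_u(i)\in\mathbb Q\cup\{\infty\}$ for $i\in[k]$. A labeling $x:\mathcal V\to[k]$ has energy
$$\sum_{u\in\mathcal V}c_u(x_u)+\sum_{e=\{u,v\}\in\mathcal E}W_e\,\mathbf 1[x_u\ne x_v].$$
The second term is half the sum of the TVs of the class indicators.

In a *list instance* all costs are $0$ or $\infty$. Node $u$ then has a list $\Lambda(u)$ of allowed classes, and a labeling is *admissible* if it respects the lists. A list instance is *seeded* if every list is a singleton or all of $[k]$. Seeded instances are multiway cut instances.

### B. Stability Assumptions

An *$\alpha$-expansion* of a labeling moves some set of nodes to class $\alpha$ and changes nothing else.

**Definition 1** ([7], [8]). Let $\beta,\gamma\ge1$. A perturbation replaces each $W_e$ by a value in $[W_e/\beta,\gamma W_e]$ and keeps the node costs. An instance with unique minimizer $\bar x$ is *$(\beta,\gamma)$-stable* if every $x\ne\bar x$ has larger energy than $\bar x$ under every perturbation. It is *$(\beta,\gamma)$-expansion stable* if this holds for all expansions $x\neq\bar x$ of $\bar x$.

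We treat $\beta,\gamma$ as rational constants and call $\rho=\beta\gamma$ the *stability factor*. The local linear programming relaxation is exact on $(2,1)$-stable instances [7] and on $(2,1)$-expansion stable instances [8]. Multiplying all weights by $\gamma$ turns a $(\beta,\gamma)$-stable instance into a $(\rho,1)$-stable one with the same minimizer. Hence all stable instances with $\rho\ge2$ can be solved in polynomial time.

Let $\operatorname{split}(x)$ be the weight of the edges cut by $x$ but not by $\bar x$. Let $\operatorname{join}(x)$ be the weight of the edges cut by $\bar x$ but not by $x$. The perturbation most favorable to $x$ divides the former weights by $\beta$ and multiplies the latter by $\gamma$. For a list instance, Definition 1 therefore requires
$$\operatorname{split}(x)>\rho\operatorname{join}(x)\tag{1}$$
for all admissible $x\ne\bar x$, or for all admissible expansions $x\ne\bar x$, respectively. In our lower bounds, the cost $\infty$ can be replaced by any number above $\gamma\sum_eW_e$.

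## III. The Dual of Expansion Stability

A *network* has a finite set of sites, some of which are sinks. A *pipe* connects two sites and has a capacity $C\ge0$. A *source* is an amount $D\ge0$ attached to a set $T$ of one or two sites.

The network can be *drained* if there are a division of each amount among its sites and a flow within the capacities such that every non-sink has net outflow at least its total share.

**Lemma 1.** A network can be drained if and only if
$$\sum_{\text{pipes }\{s,t\}}C\,|b_s-b_t|\ \ge\sum_{\text{sources}}D\min_{s\in T}b_s\tag{2}$$
for all signals $b\ge0$ that vanish on the sinks. It suffices to check signals with values in $\{0,1\}$.

*Proof.* Both sides of (2) are integrals over $\theta>0$ of their values at $\mathbf 1[b>\theta]$, which gives the last claim.

We have $C|z|=\max_{|f|\le C}fz$. Also, $D\min_{s\in T} b_s$ is the minimum of $\sum_{s\in T} D_sb_s$ over all divisions $(D_s)$ of $D$. Thus the left side of (2) minus the right side is the maximum, over flows and divisions, of $\sum_sb_s(\mathrm{outflow}_s-\mathrm{share}_s)$.

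Restrict $b$ to values in $[0,1]$ and apply the minimax theorem. The maximum is nonnegative for every $b$ exactly when a single flow and division make every non-sink coefficient nonnegative. ∎

A *fractional labeling* $\mu$ of a list instance consists of a distribution $\mu_u$ on $\Lambda(u)$ for each node and a coupling $\mu_e$ of $\mu_u,\mu_v$ for each edge $e=\{u,v\}$. Admissible labelings are the case of point masses.

**Definition 2.** For a class $\alpha$, the network of $\mu$ is as follows.

- The sites are the pairs $(u,i)$ with $i\ne\alpha$. A site is a sink if $\alpha\notin\Lambda(u)$.
- For $e=\{u,v\}$ and $i\ne\alpha$, a pipe of capacity $W_e\mu_e(i,i)$ connects $(u,i)$ and $(v,i)$.
- For $e=\{u,v\}$ and $i\ne j$, the amount $\rho W_e\mu_e(i,j)$ is attached to those of $(u,i),(v,j)$ that are sites.

We call $\mu$ *$\rho$-resolved* if all $k$ networks can be drained.

The term is adapted from [1]. For a labeling, each boundary edge releases $\rho$ times its weight. This amount must travel inside the clusters to nodes that cannot take class $\alpha$.

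**Proposition 1.** An admissible labeling $\bar x$ is $\rho$-resolved if and only if $\operatorname{split}(x)\ge\rho\operatorname{join}(x)$ for all its admissible expansions $x$.

*Proof.* Only the sites $(u,\bar x_u)$ carry capacity or sources. Binary signals on these sites that vanish on the sinks are the admissible $\alpha$-expansions. For such a signal, the two sides of (2) are $\operatorname{split}(x)$ and $\rho\operatorname{join}(x)$. ∎

## IV. A Flow-Based Method

The capacities and amounts in Definition 2 are linear in $\mu$. The labeling and its certificate can therefore be sought together.

> **Algorithm 1** (for a seeded instance and a factor $\rho$)
> 1. Find a $\rho$-resolved fractional labeling $\mu$. This is one linear feasibility problem of polynomial size in $\mu$, the divisions and the flows.
> 2. Delete the edges with $\xi_e:=\sum_{i\ne j}\mu_e(i,j)=1$.
> 3. Give each remaining component the class of a labeled node in it.

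For $k\ge3$, let $\rho_k$ be the positive root of
$$(k-1)\rho^2+\rho=2(k-1).\tag{3}$$
For example, $\rho_3\approx1.186$ and $\rho_4\approx1.257$. The corresponding factors in [10], which assumes full stability, are $4/3$ and $3/2$.

**Proposition 2.** If $\rho>\rho_k$, Algorithm 1 returns the minimizer of every seeded instance that is expansion stable with factor $\rho$.

*Proof.* Put $\kappa=1/((k-1)(1+\rho_k))$. This choice and (3) give
$$\rho_k\kappa(k-1)=1-\kappa(k-1),\qquad \rho_k(1+\kappa k)=2.\tag{4}$$
Let $\mu$ be feasible. In the network for class $\alpha$, we test (2) with
$$b_\alpha(u,i)=\mu_u(\alpha)+\kappa(1-\mu_u(i)).$$
The two terms are modeled on the rounding rules of [4] and [10]. The signal vanishes at every sink with $\mu_u(i)>0$. The other sinks carry no capacity or sources, so their values are irrelevant.

Summing (2) over $\alpha$ gives $\sum_eW_eP_e\ge\rho\sum_eW_eH_e$, where, for $e=\{u,v\}$,
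$$P_e=\sum_i\mu_e(i,i)\sum_{\alpha\ne i}|b_\alpha(u,i)-b_\alpha(v,i)|,$$
$$H_e=\sum_{i\ne j}\mu_e(i,j)\Big[b_j(u,i)+b_i(v,j)+\sum_{\alpha\ne i,j}\min\{b_\alpha(u,i),b_\alpha(v,j)\}\Big].$$

Fix $e$. Let $m_i=\min\{\mu_u(i),\mu_v(i)\}$ and $\delta_i=|\mu_u(i)-\mu_v(i)|$. Put $\sigma=\sum_im_i$, $\delta=1-\sigma$ and $X=\sum_im_i\delta_i$. Then $\sum_i\delta_i=2\delta$. Also $\xi_e=\delta+R$, where $R=\sum_i(m_i-\mu_e(i,i))$ is a sum of nonnegative terms. The triangle inequality gives
$$P_e\le\sum_im_i\big(2\delta-\delta_i+\kappa(k-1)\delta_i\big)=2\sigma\delta-(1-\kappa(k-1))X.$$

Since $1-\mu_u(i)\ge\sigma-m_i$, we have $b_\alpha(u,i)\ge m_\alpha+\kappa(\sigma-m_i)$, and likewise at $v$. The bracket in $H_e$ is therefore at least $\sigma$. It is also at least $(1+\kappa k)\sigma-\kappa(k-1)(m_i+m_j)$. Moreover,
$$\sum_{i\ne j}\mu_e(i,j)(m_i+m_j)=\sum_im_i\big(\mu_u(i)+\mu_v(i)-2\mu_e(i,i)\big)\le X+2\sigma R.$$
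Hence
$$H_e\ge(1+\kappa k)\sigma\delta-\kappa(k-1)X+(1-\kappa(k-2))\sigma R.$$
The last term is nonnegative, so (4) yields $P_e\le\rho_kH_e$. We also have $H_e\ge\sigma\xi_e\ge(1-\xi_e)\xi_e$.

As $\rho>\rho_k$, every $H_e$ must vanish. Thus $\xi_e\in\{0,1\}$ at every feasible point. The feasible set is convex and contains $\bar x$ by Proposition 1. Consequently $\xi$ is the indicator of the edges cut by $\bar x$.

Finally, each remaining component contains a labeled node. Otherwise, relabeling it would be an expansion that splits nothing, contrary to (1). ∎

## V. When Is Expansion Stability Not Enough?

Below the thresholds, one small graph has two resolved minimizers and can store a bit. For $k=3$ it is the gadget of Dahlhaus et al. [5], with different weights. What we add is the flow certificate.

**Proposition 3.** Finding the minimizer is NP-hard on instances that are expansion stable with factor $\rho$, in each of these cases:

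(a) list instances with $k=3$ and $\rho<2$;

(b) seeded instances with any fixed $k\ge3$ and $\rho<\rho_k$.

*Proof.* The gadget has nodes $(i,j)$ for distinct $i,j\in[k]$. Nodes in a common row or column are joined by unit edges. The *row labeling* gives $(i,j)$ class $i$, and the *column labeling* gives it class $j$. We first show that these are the only minimizers and that they are $\rho'$-resolved for some $\rho'>\rho$. By symmetry, it suffices to give flows for the row labeling.

*The gadget for (a).* Set $\Lambda(i,j)=\{i,j\}$ and $\rho'=2$. The gadget is a 6-cycle. The two edges at a node need different classes to be uncut, so the uncut edges form a matching. The two perfect matchings are the row and column labelings.

For class $\alpha$, the only non-sinks are the two nodes of column $\alpha$. Their common edge gives one unit to each. Each passes this unit along its row edge to a sink.

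*The gadget for (b).* Choose a rational $\rho'\in(\rho,\rho_k)$ and put $a=1+\rho'(k-1)/2>k/2$. Add nodes $t_1,\dots,t_k$ with $\Lambda(t_i)=\{i\}$. Join $(i,j)$ to $t_i$ and to $t_j$ with weight $a$.

Fix $\alpha$. Boundary edges at $t_j$, for $j\ne\alpha$, give their whole amount to $t_j$. Column edges between two sites are divided evenly. For $i\ne\alpha$, node $(i,\alpha)$ then receives $\rho'(a+(k-2)/2)$. Every other node of row $i$ receives $\rho'(1+(k-3)/2)=a-1$.

Let each node of row $i$ send $a$ to $t_i$, and let $(i,\alpha)$ also send one unit to each other node of its row. This drains the network provided that $\rho'(a+(k-2)/2)\le a+k-2$. That inequality rearranges to $(k-1)\rho'^2+\rho'\le2(k-1)$, which holds.

To find the minimizers, call $(i,j)$ *regular* if its class is $i$ or $j$. Charge the uncut edges to unlabeled nodes as follows. An edge at some $t_i$ goes to its unlabeled end. An edge between a regular and an irregular node goes to the irregular one. All other edges are shared equally.

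A regular node is charged at most $a+(k-2)/2$, with equality only if its whole row or column has its class. An irregular node has at most two regular neighbors of its class, so it is charged at most $k-1<a+(k-2)/2$. In a minimizer, each node thus lies in a row or column labeled entirely by its index. If row $i$ is such a row, then no column $j\ne i$ is such a column. Every row meets one of these columns, so we have the row labeling. If there is no such row, we have the column labeling.

*The reduction.* Given a Max-Cut instance on vertices $1,\dots,n$, take one gadget per vertex. For each edge $\{s,t\}$ with $s<t$, join $(1,2)$ in gadget $s$ to $(2,1)$ in gadget $t$ with weight $\omega$. This edge is uncut exactly when one gadget has the row labeling and the other the column labeling. To break ties, join $(1,2)$ in gadget $s$ to a node with list $\{1\}$, with weight $\omega2^{-s}$.

Let $\Omega$ be the total added weight. Choose $\omega$ so that $\Omega$ is less than the gap between the two lowest energy values of a gadget, and so that $\rho\Omega<1-\rho/\rho'$. The minimizer is then unique and encodes a maximum cut.

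A nontrivial admissible expansion splits gadget edges of total weight $S\ge1$. By Proposition 1, it joins gadget edges of total weight at most $S/\rho'$. Hence $\operatorname{split}-\rho\operatorname{join}\ge S(1-\rho/\rho')-\rho\Omega>0$. ∎

## VI. When Is Stability Not Enough?

The gadgets above are far from stable, since their two minimizers tie. The flows for different classes use the same edges, and the column labeling exploits this by expanding all classes at once into disjoint regions. We now construct instances in which competing classes are forced to overlap almost like independent random sets. What they lose through overlap pays for the flow that cannot be drained.

**Proposition 4.** Let $\beta\gamma<2$. Suppose that a randomized polynomial-time algorithm finds the minimizer of every $(\beta,\gamma)$-stable list instance on a complete graph with unit weights, where $k$ is part of the input. Then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}\,n})$.

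The proof occupies this section, whose notation is independent of Sections IV and V. We use two published results.

**Isolation** (Valiant and Vazirani [19]). There is a randomized polynomial-time map from CNF formulas to 3-CNF formulas that preserves unsatisfiability. If the input is satisfiable, the output has exactly one satisfying assignment with inverse polynomial probability.

**Low-degree test** (Arora and Sudan [18]). There is a constant $c_0\ge1$ with the following property. Let $q\ge(2\Delta m/\delta)^{c_0}$ be prime and let $f:\mathbb F_q^m\to\mathbb F_q$. Suppose each affine line carries a polynomial of degree at most $\Delta$, and at a random point of a random line this polynomial equals $f$ with probability at least $\delta$. Then $f$ agrees with a polynomial of total degree at most $\Delta$ on at least a $(\delta/2)^{c_0}$ fraction of $\mathbb F_q^m$.

### A. An Encoding With a Unique Solution

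Let $\psi$ be a 3-CNF formula with variables indexed by $\{0,1\}^b$, $b\geq 1$. We pad with variables forced to zero and allow repeated literals. Put
$$m=3b,\qquad d=2m,\qquad s=(3+4m)(1+m+m^2),\qquad\Delta=d+s.$$
Let $\mathbb F=\mathbb F_q$, where $q$ is the least prime above $q_0\Delta^{2c_0+2}$ and $q_0$ is a large constant. The space $\mathbb F^m$ has $L=(q^m-1)/(q-1)$ directions and $N=q^{m-1}L$ lines.

Split $z\in\mathbb F^m$ into blocks $z^1,z^2,z^3$ of length $b$. Call $(z,v)\in\{0,1\}^{m+3}$ *bad* in either of these cases:

- $v$ falsifies a clause whose variables are $z^1,z^2,z^3$;
- $z^t=z^{t'}$ and $v_t\ne v_{t'}$ for some $t,t'$.

Let $R_4(z,v)$ be the multilinear extension of the indicator of bad pairs, and let $R_t(z,v)=v_t(v_t-1)$ for $t\le3$.

We consider polynomial maps $F:\mathbb F^m\to\mathbb F^s$. Their components are named $G$, $G_j$ and $G_{jj'}$, where $j,j'\in[m]$ and $G$ ranges over the symbols $A^1,A^2,A^3$ and $Q^{t,i}$ for $t\in[4]$, $i\in[m]$. At a point $z$ and a direction vector $y$, we impose:

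1. $R_t(z,A^1,A^2,A^3)=\sum_iz_i(z_i-1)Q^{t,i}$ for $t\in[4]$.
2. $A^t_{jj}=0$ for all $j$; $A^t_j=0$ for $j$ outside block $t$; and $Q^{t,i}_{jj}=0$ for $j<i$.
3. $\partial_yG=\sum_jy_jG_j$ and $\partial_yG_j=\sum_{j'}y_{j'}G_{jj'}$, where $\partial_y$ is the formal directional derivative.

Quotient polynomials as witnesses of vanishing are taken from [17], and storing derivatives is the idea of multiplicity codes [20]. Here the derivatives make the witnesses unique.

These conditions involve only the restriction of $F$ to the line through $z$ in direction $y$. A *view* is a pair $(\ell,g)$, where $\ell$ is a line and $g:\ell\to\mathbb F^s$ has degree at most $d$ and satisfies conditions 1–3 at all points of $\ell$, in the direction of $\ell$.

Until the final step of the proof, we assume that $\psi$ has exactly one satisfying assignment.

**Lemma 2.** There is a map $F^*$ of degree at most $d$ whose restriction to every line is a view, and whose component $A^1$ extends the satisfying assignment. Every other map of degree at most $\Delta$ restricts to a view on at most an $8\Delta/q$ fraction of the lines.

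*Proof.* Let $A^t$ be the multilinear extension of the assignment, evaluated at $z^t$. The polynomial $R_t(z,A^1,A^2,A^3)$ has degree at most $d$ and vanishes on $\{0,1\}^m$. Divide it successively by $z_1^2-z_1,\dots,z_m^2-z_m$, and let $Q^{t,i}$ be the quotients. The final remainder is multilinear and vanishes on $\{0,1\}^m$, so it is zero. Each $Q^{t,i}$ has degree at most 1 in each of $z_1,\dots,z_{i-1}$. Taking partial derivatives for the remaining components defines $F^*$.

Conversely, let $F$ have degree at most $\Delta$ and satisfy conditions 1–3 as polynomial identities in $(z,y)$. By condition 3, the subscripted components are partial derivatives. Since $q>\Delta$ is prime, condition 2 says that $A^t$ is multilinear and depends only on $z^t$, and that $Q^{t,i}$ has degree at most 1 in each $z_j$ with $j<i$. By condition 1, all three $A^t$ extend the same satisfying assignment, so they are determined.

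The differences $\tilde Q^i$ between two choices of quotients satisfy $\sum_iz_i(z_i-1)\tilde Q^i=0$. If $i$ were the least index with $\tilde Q^i\ne0$, its term would have degree at least 2 in $z_i$, while all later terms have degree at most 1 in $z_i$. This is impossible, so $F=F^*$.

Any other $F$ therefore violates an identity of degree at most $4\Delta$. By the Schwartz–Zippel lemma, that identity holds for at most a $4\Delta/q$ fraction of the pairs $(z,y)$. Conditioning on $y\ne0$ at most doubles this fraction. ∎

### B. Wrong Views Rarely Agree

A view $(\ell,g)$ is *wrong* if $g\ne F^*|_\ell$. For a family $\mathcal F$ of wrong views, let $\mathrm{Val}(\ell,z)=\{g(z):(\ell,g)\in\mathcal F\}$ and
$$\nu=|\mathcal F|/N,\qquad\Gamma_z=\mathbb E_{\ell,\ell'\ni z}\,|\mathrm{Val}(\ell,z)\cap\mathrm{Val}(\ell',z)|,$$
where $\ell,\ell'$ are independent. The next bound is proportional to $\nu$, however small $\nu$ is. This will let us handle competitors that move very few nodes.

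**Lemma 3.** Let $\eta\in(0,1)$, and let $q_0$ be large enough in terms of $\eta$. Every family of wrong views with $\nu\le1/\eta$ satisfies $\mathbb E_z\Gamma_z\le\eta\nu$.

*Proof. Small families.* The point–line–point walk stays put with probability $1/q$ and otherwise moves to a uniformly chosen other point. Its nontrivial eigenvalues lie in $[0,1/q]$, and so do those of the line–point–line walk. For sets of lines $\mathcal L,\mathcal L'$ of densities $w,w'$, this gives
$$\Pr[\ell\in\mathcal L,\ \ell'\in\mathcal L']\le ww'+\sqrt{ww'}/q.\tag{5}$$
Let $n_\ell$ count the members of $\mathcal F$ on $\ell$. Let $\mathcal L_j=\{\ell:n_\ell\ge j\}$ have density $\nu_j$, so that $\sum_{j\ge1}\nu_j=\nu$. Then
$$\mathbb E\,\Gamma_z\le\mathbb E\min(n_\ell,n_{\ell'})=\sum_{j\ge1}\Pr[\ell,\ell'\in\mathcal L_j]\le\nu(\nu+1/q).$$
This settles the case $\nu\le\eta/2$.

*One view per line.* Suppose that $\nu>\eta/2$ and $\mathbb E\,\Gamma_z>\eta\nu$. Put $J=\lceil8/\eta^2\rceil$, so that $\nu_J\le\eta/8$. By (5), applied to $\mathcal L_j\cap\mathcal L_J$ and $\mathcal L_j$, the pairs with a line in $\mathcal L_J$ contribute at most
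$$2\sum_j(\nu_J\nu_j+\nu_j/q)\le\eta\nu/2.$$
The other pairs therefore contribute more than $\eta^2/4$.

On each line with $0<n_\ell<J$, choose one member $g_\ell$ independently at random. Two such lines agree at $z$ with probability at least $|\mathrm{Val}(\ell,z)\cap\mathrm{Val}(\ell',z)|/J^2$. So some choice satisfies
$$\Pr[g_\ell(z)=g_{\ell'}(z)]\ge2\delta,\qquad\delta:=\eta^2/(8J^2),$$
where undefined values never agree.

Let $f(z)$ be a most frequent value of $g_\ell(z)$, and let $\pi(z)$ be the fraction of lines through $z$ that give it. Then $\mathbb E\,\pi\ge2\delta$. For $Z=\{z:\pi(z)\ge\delta\}$ we obtain $\mathbb E[\pi\mathbf 1_Z]\ge\delta$.

*A global polynomial.* Define $\tilde f(z,\zeta)=\sum_{j=1}^sf_j(z)\zeta^{j-1}$ on $Z\times\mathbb F$. Give $\tilde f$ independent uniform values on the rest of $\mathbb F^{m+1}$. Put $\delta'=(\delta/4)^{c_0}$.

Fix a polynomial of degree at most $\Delta$. By Hoeffding's inequality, it matches more than $\delta'q^{m+1}/2$ of the random values with probability at most $\exp(-\delta'^2q^{m+1}/8)$. There are at most $q^{(\Delta+1)^{m+1}}$ such polynomials, and $q\ge(\Delta+1)^2$. For large $q_0$ we can thus fix the random values so that no polynomial matches that many.

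With probability at least $1/2$, a random line through $(z,\zeta)$ projects to a line $\ell$ through $z$, which is then uniform. Along such a line, $\sum_jg_{\ell,j}\zeta^{j-1}$ has degree at most $\Delta$. Hence $\tilde f$ passes the low-degree test with probability at least $\delta/2$. Some polynomial $P$ of degree at most $\Delta$ therefore agrees with $\tilde f$ at $\delta'q^{m+1}/2$ or more points of $Z\times\mathbb F$.

For $z\in Z$, the polynomials $P(z,\cdot)$ and $\tilde f(z,\cdot)$ either coincide or agree at no more than $\Delta$ points. So they coincide on a subset of $Z$ whose density in $\mathbb F^m$ is at least $\delta'/2-\Delta/q\ge\delta'/4$. On this subset $f=F$, where $F_j$ is the coefficient of $\zeta^{j-1}$ in $P$.

By the definition of $Z$, we get $\Pr[g_\ell(z)=F(z)]\ge\delta\delta'/4$. Thus $g_\ell=F|_\ell$ on a fraction of the lines that is at least $\delta\delta'/4-\Delta/q>8\Delta/q$. These views are wrong, so $F\ne F^*$. This contradicts Lemma 2. ∎

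### C. Two Inequalities

**Lemma 4.** For each $\eta>0$ there is an $r$ with the following property. If finitely many events are $r$-wise independent, with probabilities $\pi_\tau$ and $\sum_\tau\pi_\tau\le\lambda$, then their union has probability at most
$$1-e^{-\lambda}+\tfrac12\sum_\tau\pi_\tau^2+\eta\lambda.$$

*Proof.* Choose $\lambda_1\ge1$ with $e^{-\lambda_1}\le\eta$, and then $r\ge2$ with $\lambda_1^{r-1}/r!\le\eta$. For $\lambda\ge\lambda_1$ the bound is at least 1.

For $\lambda<\lambda_1$, the Bonferroni inequalities place the probability within $\lambda^r/r!\le\eta\lambda$ of $1-\prod_\tau(1-\pi_\tau)$. Finally,
$$\prod_\tau e^{-\pi_\tau}-\prod_\tau(1-\pi_\tau)\le\sum_\tau(e^{-\pi_\tau}-1+\pi_\tau)\le\tfrac12\sum_\tau\pi_\tau^2.\qquad∎$$

**Lemma 5.** If $\lambda:[0,1]\to[0,\infty)$ is nonincreasing and $\phi\in[0,1]$, then
$$4\int_{\phi/2}^1(1-e^{-\lambda(t)})\,dt\le(1-\phi)^2+4\int_0^1t\lambda(t)\,dt.$$

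*Proof.* For $w\ge0$, let $a(w)$ be the length of the initial interval $\{t:\lambda(t)>w\}$. The left side equals $\int_0^\infty e^{-w}(4a(w)-2\phi)_+\,dw$, and the last term equals $\int_0^\infty2a(w)^2\,dw$.

The positive part is nonzero on an initial interval, of length $T$ say. By the Fenchel–Young inequality, $4ae^{-w}-2a^2\le2e^{-2w}$. The difference of the two integrals is therefore at most
$$\int_0^T(2e^{-2w}-2\phi e^{-w})\,dw=(1-\phi)^2-(\phi-e^{-T})^2.\qquad∎$$

### D. The Instance

Fix $\varepsilon\in(0,1/2)$ with $\rho(1+28\varepsilon)<2$, and put $\eta=\varepsilon^2$. Take $r$ from Lemma 4. Take $q_0$ large enough for Lemma 3 and for $(d+1)/q\le\varepsilon$.

Identify the directions with $\mathbb Z_L$, and write elements of $\mathbb F^s$ as bit strings. Let $\mathcal H$ be the set of multilinear polynomials of degree at most $r$ in these bits, with coefficients in $\mathbb Z_L$. Among $r+1$ distinct strings, a product of at most $r$ literals singles out any given one. Evaluation at these strings is thus a surjective group homomorphism. Hence the values of a random $h\in\mathcal H$ are uniform and $(r+1)$-wise independent.

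The instance is the complete graph with unit weights on $\mathcal V=\mathbb F^m\times\mathcal H$. Its classes are the views, and
$$(\ell,g)\in\Lambda(z,h)\iff z\in\ell\ \text{ and }\ h(g(z))\text{ is the direction of }\ell.$$
These lists are a version of Feige's partition systems [15], whose whole coverage profile was also exploited in [16].

Each class is allowed at exactly $M=q|\mathcal H|/L$ nodes, with $M/q$ of them above each point of its line. Let $\mathcal C_\ell$ be the set of nodes that allow $(\ell,F^*|_\ell)$. A node $(z,h)$ lies in $\mathcal C_\ell$ exactly when $\ell$ is the line through $z$ with direction $h(F^*(z))$. These $N$ clusters therefore partition $\mathcal V$ and define an admissible labeling $\bar x$.

A wrong class $(\ell',g)$ is allowed at no more than $\varepsilon M$ nodes of any cluster $\mathcal C_\ell$. If $\ell'\ne\ell$, this holds because the lines share at most one point. If $\ell'=\ell$, then $g=F^*$ at no more than $d$ points, and pairwise independence bounds the count by $(d/q+1/L)M\le\varepsilon M$.

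**Lemma 6.** Every admissible $x\ne\bar x$ satisfies (1).

*Proof. Counting edges.* Call $u$ *moved* if $x_u\ne\bar x_u$. Moved nodes have wrong classes. Let $a_iM$ be the number of nodes in wrong class $i$, and let $p_\ell M$ be the number of moved nodes in $\mathcal C_\ell$. Define
$$\bar p=\mathbb E_\ell\,p_\ell=\frac1N\sum_ia_i>0,\qquad U=\mathbb E_\ell\,p_\ell^2,\qquad S=\frac1N\sum_ia_i^2.$$
Let $n_{i\ell}$ count the nodes of wrong class $i$ in $\mathcal C_\ell$, and put $O=\sum_{i,\ell}n_{i\ell}^2/(NM^2)\le\varepsilon\bar p$. In units of $NM^2/2$, counting pairs gives exactly
$$\operatorname{split}(x)=2\bar p-U-O\ge\bar p/2,\qquad\operatorname{join}(x)=S-O.\tag{6}$$

*Flooding the boundary.* Put $\phi(u)=1-p_\ell$ for $u\in\mathcal C_\ell$, and $a(u)=a_{x_u}$ for moved $u$. Let each node of the new class of $u$ inject two units into $u$. Let each edge from $u$ to an unmoved node of its old cluster drain one unit. The excess at $u$ is then $M(2a(u)-\phi(u))$.

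We have $\mathbb E_u[\mathbf 1_{\rm moved}\,a]=S$ and $\mathbb E_u[\mathbf 1_{\rm moved}\,\phi]=\bar p-U$. Hence (6) bounds the failure of stability by the total excess:
$$2\operatorname{join}(x)-\operatorname{split}(x)\le\mathbb E_u\big[\mathbf 1_{\rm moved}(4a-2\phi)\big]-U-2S.\tag{7}$$

*Bounding the excess.* Let $\mathcal F$ be the family of wrong views $i$ with $a_i>\varepsilon$. It has $\nu\le\bar p/\varepsilon\le1/\eta$. For $u=(z,h)$, let $B(u)$ be the largest $a_i$ over all $i=(\ell,g)\in\mathcal F\cap\Lambda(u)$ with $g(z)\ne F^*(z)$. Put $B(u)=0$ if there is no such $i$.

A moved node has $a(u)\le B(u)+\varepsilon$ unless its view agrees with $F^*$ at $z$. Each wrong class has at most $dM/q\le\varepsilon M$ such exceptional nodes. Together they contribute at most $\varepsilon\bar p$ to $\mathbb E_u[\mathbf 1_{\rm moved}\,a]$. Therefore
$$\mathbb E_u\big[\mathbf 1_{\rm moved}(4a-2\phi)\big]\le\mathbb E_u(4B-2\phi)_++8\varepsilon\bar p.\tag{8}$$

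Fix $z$ and condition on $h(F^*(z))$, which determines $\phi$. For $t\in[0,1]$, let
$$\lambda_z(t)=\tfrac1L\,\big|\{i=(\ell,g)\in\mathcal F:z\in\ell,\ a_i>t\}\big|.$$
For $\tau\ne F^*(z)$, let $D_\tau$ be the set of directions of those counted views that have $g(z)=\tau$.

The event $B>t$ is the union of the events $h(\tau)\in D_\tau$. Under the conditioning, these are $r$-wise independent. Their probabilities $\pi_\tau=|D_\tau|/L$ satisfy $\sum_\tau\pi_\tau\le\lambda_z(t)$ and $\sum_\tau\pi_\tau^2\le\Gamma_z$. Lemmas 4 and 5 give, conditionally,
$$\mathbb E(4B-2\phi)_+=4\int_{\phi/2}^1\Pr[B>t]\,dt\le(1-\phi)^2+4\int_0^1t\lambda_z(t)\,dt+2\Gamma_z+4\eta\lambda_z(0).$$

Now average over $z$ and $h(F^*(z))$. The first term becomes $U$. A given line contains $z$ with probability $L/N$, so the second term becomes at most $2S$, and $\mathbb E_z\lambda_z(0)=\nu$. With Lemma 3,
$$\mathbb E_u(4B-2\phi)_+\le U+2S+6\eta\nu\le U+2S+6\varepsilon\bar p.\tag{9}$$

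Combining (6)–(9) gives
$$2\operatorname{join}(x)-\operatorname{split}(x)\le14\varepsilon\bar p\le28\varepsilon\operatorname{split}(x).$$
Since $\operatorname{split}(x)>0$ and $\rho(1+28\varepsilon)<2$, inequality (1) follows. ∎

*Proof of Proposition 4.* Given a formula of size $n$, apply the isolation map to obtain $\psi$. The parameters $m,d,s,q$ are polylogarithmic in $n$, and $r$ is constant. There are at most $Nq^{s(d+1)}$ candidate views, and $|\mathcal H|\le L^{(s\lceil\log_2q\rceil+1)^r}$. The instance can therefore be built in time $2^{\mathrm{polylog}\,n}$, without knowledge of $F^*$.

Reject if some list is empty. Otherwise, run the assumed algorithm for its time bound. For each variable $w\in\{0,1\}^b$, read the component $A^1$ at $z=(w,w,w)$ from the class assigned to any node $(z,h)$. Accept only if the resulting assignment satisfies $\psi$.

An unsatisfiable input is never accepted. If $\psi$ has exactly one satisfying assignment, Lemma 6 shows that the instance is $(\beta,\gamma)$-stable with minimizer $\bar x$, and $\bar x$ yields that assignment. Polynomially many repetitions complete the proof. ∎

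## VII. Conclusion

Unless NP has randomized quasi-polynomial time algorithms, $(\beta,\gamma)$-stable Potts instances can be solved in polynomial time exactly when $\beta\gamma\ge2$. Flow duality also gives the thresholds for expansion stability: 2 for Potts models and $\rho_k$ for seeded instances, both exact unless P = NP.

Two questions remain. First, our reduction for full stability has quasi-polynomial size and uses a growing number of classes. We do not know whether the same threshold follows from NP ≠ RP, or whether it holds for a fixed $k$. Second, for fully stable seeded instances, Proposition 2 gives only an upper bound on the threshold. The lists of Section VI cannot simply be replaced by heavy edges to labeled nodes, because those edges would be perturbed as well.
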